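# On the Convergence and Divergence of the Multi-Block ADMM for Sparse Regression with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct multi-block extension of the alternating direction method of multipliers (ADMM) can diverge, but it performs well in experiments on random sparse recovery problems. We study it on the Lasso and the elastic net with an i.i.d. Gaussian $p\times N$ design, standard Gaussian noise and a sufficiently sparse signal, using one block per coefficient and one for the residual. We let $p\to\infty$ and $N/p\to\infty$ with $\log N=o(p)$, and write the $\ell_1$ weight as $t\sqrt{2\log(N/p)}$. There is a sharp transition at $t=1$, and the following statements hold with probability tending to one. If $t>1$ and the signal has energy $o(p)$, the ADMM started at the origin converges linearly, at a dimension-free rate, for each fixed penalty parameter. If $t<1$, it fails to converge from any prescribed starting point for each fixed penalty below an explicit positive constant, even when every block is strongly convex. For each other fixed penalty, its asymptotic convergence factor is then at least $1-O(\log^{-2}(N/p))$. This bound also applies to cyclic coordinate descent. The cause is a large rank-one spike that the optimality conditions create in the Gram matrix of the active columns.

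## 1 Introduction

This paper concerns the standard multi-block ADMM applied to

$$\min\ \sum_{i=1}^N f(x_i)+\tfrac12\|y\|^2\quad\text{s.t.}\quad a_1x_1+\dots+a_Nx_N+y=b,\qquad f(u)=\tau|u|+\tfrac\sigma2u^2, \tag{1.1}$$

where $A=[a_1,\dots,a_N]\in\mathbb R^{p\times N}$, $\tau>0$ and $\sigma\ge0$. Eliminating $y$ leaves the objective $\Phi(x)=\sum_i f(x_i)+\frac12\|b-Ax\|^2$, which is the Lasso for $\sigma=0$ and the elastic net for $\sigma>0$. For a penalty parameter $\gamma>0$, let

$$\mathcal L_\gamma(x,y;\lambda)=\sum_i f(x_i)+\tfrac12\|y\|^2-\langle\lambda,Ax+y-b\rangle+\tfrac\gamma2\|Ax+y-b\|^2 .$$

One iteration of the ADMM is

$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i}\mathcal L_\gamma(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_N^k,y^k;\lambda^k),\quad i=1,\dots,N,\\
y^{k+1}&=\arg\min_y\mathcal L_\gamma(x^{k+1},y;\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\gamma(Ax^{k+1}+y^{k+1}-b).
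\end{aligned}\tag{1.2}$$

Chen, He, Ye and Yuan [4] showed that the ADMM can diverge with three blocks. Xu and Wang [20] recently gave such an example with an identity matrix in the last block. Both are specially constructed instances. On the positive side, Lin, Ma and Zhang [11] proved global linear convergence under strong convexity, smoothness and rank conditions. Their first scenario covers (1.1) with $\sigma>0$, provided that $\gamma$ is below a bound of order $N^{-2}$. Tao and Yuan [18] obtained convergence with fewer strongly convex blocks, and Hong and Luo [7] obtained it with a shortened multiplier step. When only two blocks precede the least squares block, every $\gamma>0$ works [12].

These guarantees do not explain the experiments in [11, 19], where the ADMM with scalar blocks beats its provably convergent variants on Gaussian sparse recovery problems. Experiments on random linear systems appear in [16]. It is natural to guess that independent centered Gaussian columns are too weakly correlated to cause trouble, so that the penalty restriction matters only in the worst case.

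**Our contribution.** For (1.1), we determine when this guess is right. We work in the Gaussian model of Assumption 2.1, where $\tau=t\sqrt{2\log(N/p)}$. With probability tending to one:

- If $t>1$ and the signal has energy $o(p)$, the ADMM started at zero converges linearly for each fixed $\gamma>0$, without strong convexity (Theorem 3.2).
- If $t<1$, the ADMM does not converge when $\gamma$ is fixed and $\gamma^2+\sigma\gamma<t^2(2-\gamma-\gamma^2)$ (Theorem 3.3). Thus the penalty restriction in [11] cannot be dropped even for typical Gaussian data.
- If $t<1$, no fixed penalty gives a dimension-free rate (Theorem 3.4).

The main observation is that the active columns are not a typical sample of the columns of $A$. Their Gram matrix is essentially a Wishart matrix plus a rank-one matrix whose norm has order $\log(N/p)$ and whose entries have nearly equal magnitude. Matrices of the form $I+c\mathbf 1\mathbf 1^\top$ are the known hard instances for cyclic coordinate descent [9, 17]. We show that the Lasso selects a noisy version of such an instance from independent data.

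Section 2 states the model and proves the technical lemmas. Section 3 proves the three theorems, and Section 4 concludes.

## 2 Preliminaries and Technical Lemmas

**Assumption 2.1.** The numbers $t>0$, $\sigma\ge0$ and $\gamma>0$ are fixed. We let $p\to\infty$, with $\ell:=\log(N/p)\to\infty$ and $\ell=o(p)$. We set $\vartheta=\sqrt{2\ell}$ and $\tau=t\vartheta$. The entries of $A$ are i.i.d. $\mathcal N(0,1/p)$, and $b=Ax^\natural+\xi$, where $\xi\sim\mathcal N(0,I_p)$ is independent of $A$. The deterministic signal $x^\natural$ has $s_0=o(p/\ell)$ nonzero entries and satisfies $\sigma\|x^\natural\|^2=o(p)$. The starting point is deterministic.

For $t<1$ define

$$Q(\gamma)=t^2(2-\gamma-\gamma^2)-\gamma^2-\sigma\gamma,\qquad \gamma_c=\frac{4t^2}{\sigma+t^2+\sqrt{(\sigma+t^2)^2+8t^2(1+t^2)}} .$$

Then $\gamma_c\in(0,1)$ is the positive root of $Q$. We consider the three scenarios in Table 1.

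| scenario | regularization | penalty | starting point | conclusion |
|---|---|---|---|---|
| 1 | $t>1$, signal energy $o(p)$ | $\gamma>0$ | zero | dimension-free linear convergence |
| 2 | $t<1$ | $\gamma<\gamma_c$ | prescribed | no convergence |
| 3 | $t<1$ | $\gamma\ge\gamma_c$ | prescribed | factor at least $1-O(\ell^{-2})$ |

*Table 1: Three scenarios. Each conclusion holds with probability tending to one.*

**Notations.** We write w.h.p. for "with probability tending to one". For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{up}(M)$ is the strictly upper triangular part of $M$. Let $x^*$ minimize $\Phi$, and put $\lambda^*=b-Ax^*$. Let $T$ be the support of $x^*$, and set

$$m=|T|,\qquad s=\operatorname{sign}(x_T^*),\qquad G=A_T^\top A_T,\qquad U=\operatorname{up}(G).$$

The asymptotic convergence factor is $\rho=\limsup_k\|x^k-x^*\|^{1/k}$.

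There is always a minimizer with $G+\sigma I\succ0$, and it satisfies

$$A_T^\top\lambda^*=\tau s+\sigma x_T^*,\qquad x_T^*=(G+\sigma I)^{-1}(A_T^\top b-\tau s). \tag{2.1}$$

For given $(T,s)$, these formulas do not involve the columns outside $T$. Hence, for almost every $(A,b)$, we have $|a_i^\top\lambda^*|<\tau$ for all $i\notin T$, and the minimizer is unique. We consider only such data, with nonzero columns.

The $y$-step gives $y^{k+1}=\lambda^{k+1}$. So for $k\ge1$, and also for $k=0$ when $y^0=\lambda^0$, the iteration reads

$$A^\top\big((1-\gamma)\lambda^k+\gamma(b-Ax^{k+1})\big)+\gamma\operatorname{up}(A^\top A)(x^{k+1}-x^k)\in\tau\,\partial\|x^{k+1}\|_1+\sigma x^{k+1}, \tag{2.2}$$

$$(1+\gamma)\lambda^{k+1}=\lambda^k+\gamma(b-Ax^{k+1}). \tag{2.3}$$

For $\gamma=1$, (2.2) is cyclic coordinate descent on $\Phi$.

We use four standard facts. In the first two, $\Gamma$ is an $n\times k$ standard Gaussian matrix. The vector $\omega$ is standard Gaussian.

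- **(F1)** [5] With probability at least $1-2e^{-u^2/2}$, we have $|\,\|\Gamma h\|-\sqrt n\,|\le\sqrt k+u$ for all unit vectors $h$.
- **(F2)** [6] If $\Omega$ is a closed set of unit vectors, then $\min_{h\in\Omega}\|\Gamma h\|\ge\sqrt{n-1}-\mathbb E\max_{h\in\Omega}\langle\omega,h\rangle-u$ with probability at least $1-e^{-u^2/2}$.
- **(F3)** An $L$-Lipschitz function $X$ of $\omega$ satisfies $\operatorname{Var}X\le L^2$ and $\mathbb Ee^{2(X-\mathbb EX)}\le e^{2L^2}$. A Lipschitz vector field $r(\omega)$ satisfies $\mathbb E(\langle\omega,r\rangle-\operatorname{div}r)^2=\mathbb E\|r\|^2+\mathbb E\operatorname{tr}((\nabla r)^2)$; see [2].
- **(F4)** [13] Let $W_0=B^\top B$, where $B$ is $n\times m$ with i.i.d. $\mathcal N(0,1/p)$ entries, $n/p\to1$ and $m/p\to\alpha\in(0,\infty)$. Suppose that $\sigma>0$ or $\alpha<1$. Then $W_0$ and $R_0=(W_0+\sigma I)^{-1}$ have bounded norms w.h.p., and $\operatorname{tr}R_0/m\to g_1$ and $\operatorname{tr}R_0^2/m\to g_2$, where
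$$\frac1{g_1}=\sigma+\frac1{1+\alpha g_1},\qquad g_2=-\frac{\partial g_1}{\partial\sigma}.$$
By orthogonal invariance, $\phi^*R_0^j\phi'=g_j\,\phi^*\phi'+o(1)$ for deterministic complex unit vectors $\phi,\phi'$ and $j=1,2$.

The first lemma uses a dyadic decomposition of triangular matrices, as in [14].

**Lemma 2.2.** *Let $A$ be $p\times N$ with i.i.d. $\mathcal N(0,1/p)$ entries, let $N\to\infty$, and put $\varepsilon_k=\sqrt{k\log(eN/k)/p}$. There is an absolute constant $C$ such that w.h.p., for all $k$ and all $|J|=k$,*
$$\|A_J^\top A_J-I\|+\|\operatorname{up}(A_J^\top A_J)\|\le C(\varepsilon_k+\varepsilon_k^2).$$

*Proof.* The first term is bounded by (F1) with $u^2=4k\log(eN/k)$ and a union bound. Split $J$ into consecutive halves $J_1,J_2$. Then
$$\|\operatorname{up}(A_J^\top A_J)\|\le\|A_J^\top A_J-I\|+\max_{i=1,2}\|\operatorname{up}(A_{J_i}^\top A_{J_i})\| .$$
Iterate this inequality. At depth $j$ the sets have size $k'\le(2/3)^jk$, so $\varepsilon_{k'}^2\le(2/3)^j(1+j)\varepsilon_k^2$. Summing over $j$ proves the claim. ∎

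The local behavior of the ADMM is governed by the matrix polynomial

$$P(z)=q_1(z)G-q_2(z)U+q_3(z)I,\qquad\chi(z)=\det P(z), \tag{2.4}$$

where

$$q_1=z\big((1+\gamma)z-\gamma\big),\qquad q_2=(z-1)\big((1+\gamma)z-1\big),\qquad q_3=\tfrac\sigma\gamma z\big((1+\gamma)z-1\big).$$

The ADMM map is not invertible, so an unstable root of $\chi$ does not by itself exclude convergence from a given point. The next lemma closes this gap.

**Lemma 2.3.** *Fix $p\ge4$, $N$, $\tau$, $\sigma$, $\gamma$ and the starting point. For almost every $(A,b)$, if $x^k$ converges, then:*

*(i) $(x^k,\lambda^k)\to(x^*,\lambda^*)$, $\rho<1$, and $\rho$ is at most the largest modulus of a root of $\chi$ (with $\rho=0$ if $m=0$);*

*(ii) if $m\ge2$, then $\rho\ge|z|$ for every root $z$ of $\chi$ outside $\mathcal Z=\{0,\frac1{1+\gamma},\frac\gamma{1+\gamma}\}$.*

*Proof.* (i) By (2.3), $\lambda^k$ converges, and by (2.2) the limit is optimal. Since $|a_i^\top\lambda^*|<\tau$ off $T$, we have $\operatorname{sign}(x^k)=\operatorname{sign}(x^*)$ for all $k\ge k_0$, for some $k_0\ge1$. For these $k$, the errors $E^k=x_T^k-x_T^*$ and $\mu^k=A_T^\top(\lambda^k-\lambda^*)$ satisfy
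$$\sigma E^{k+1}=(1-\gamma)\mu^k-\gamma GE^{k+1}+\gamma U(E^{k+1}-E^k),\qquad(1+\gamma)\mu^{k+1}-\mu^k=-\gamma GE^{k+1}.$$
Let $S$ be the forward shift. Eliminating $\mu$ gives $P(S)E=0$, and hence $\chi(S)E=0$.

The growth rate of a linear recurrent sequence is the largest root modulus of its minimal polynomial. The sequence tends to zero only if this modulus is below one. This proves (i).

(ii) We first show that, in $\mathbb R[A_T,z]$,
$$\chi=c(z)\chi_0,\quad\text{where $\chi_0$ is irreducible and all roots of $c$ lie in $\mathcal Z$.} \tag{2.5}$$
The diagonal entries of $P$ are $q_1\|a_i\|^2+q_3$. The entries below the diagonal are $q_1a_i^\top a_j$, and those above it are $(2z-1)a_i^\top a_j$. Thus $\chi$ has degree two in each column $a_i$.

Set all other columns equal to the coordinate vector $e_1$, and take $a_i\perp e_1$. Then $\chi$ becomes $q_1\|a_i\|^2+q_3$ times a nonzero polynomial in $z$. So the quadratic part of $\chi$ in $a_i$ has rank at least $p-1\ge3$, and $\chi$ is not a product of two factors that are affine in $a_i$. Hence exactly one irreducible factor involves $a_i$.

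Suppose that $a_i$ and $a_j$ belong to different factors, and set the other columns equal to $e_1$. The $2\times2$ table of values of $\chi$ at $(a_i,a_j)\in\{e_2,e_3\}^2$ must then have rank at most one over $\mathbb R(z)$. Up to a nonzero factor, this table is
$$\begin{pmatrix}D^2-q&D^2\\D^2&D^2-q\end{pmatrix},\qquad D=q_1+q_3,\quad q=(2z-1)q_1 .$$
Its determinant $q(q-2D^2)$ is nonzero, because $\deg q=3$ and $\deg D^2=4$. So a single factor $\chi_0$ involves all the columns. To locate the roots of $c$, take $A_T=0$ if $\sigma>0$, which gives $\chi=q_3^m$. If $\sigma=0$, take orthonormal columns, which gives $\chi=q_1^m$. This proves (2.5).

Next fix an eventually constant sequence of sign vectors for the iterates. There are countably many such sequences. With these signs prescribed, the coordinate updates define $x^k$ as a vector over the ring
$$\mathcal R=\mathbb R\big[A,\,b,\,(\sigma+\gamma a_1^\top a_1)^{-1},\dots,(\sigma+\gamma a_N^\top a_N)^{-1}\big].$$
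Formula (2.1) defines $x_T^*$ over the field $\mathbb R(A,b)$, and $\chi(S)E=0$ holds identically for $k\ge k_0$.

We claim that $x_T^*\notin\mathcal R^m$. Otherwise, the identity $(G+\sigma I)x_T^*=A_T^\top b-\tau s$ could be evaluated at any complex data for which the denominators in $\mathcal R$ are nonzero. Label two indices of $T$ as $1$ and $2$. Take $b=0$, all other columns equal to $e_3$, and
$$s_1a_1=\mathrm i\sqrt{\sigma/2}\,e_1+ue_2,\qquad s_2a_2=\mathrm i\sqrt{\sigma/2}\,e_1-ue_2,$$
with $u$ large. The vector $w=(s_1,s_2,0,\dots,0)^\top$ satisfies $w^\top(G+\sigma I)=0$ and $w^\top s=2$. This contradicts the identity.

It follows that $c(S)E\ne0$. Indeed, otherwise $c(1)x_T^*=(c(S)x_T)^{k_0}\in\mathcal R^m$, while $c(1)\neq0$.

Choose a nonzero coordinate sequence of $c(S)E$. It is annihilated by $\chi_0$, which is irreducible over $\mathbb R(A,b)$ by Gauss's lemma. So $\chi_0$ is its minimal polynomial, and its Hankel determinant of order $\deg_z\chi_0$ is a nonzero rational function of $(A,b)$. Off the zero set of this function, the numerical sequence also has minimal polynomial $\chi_0$. Therefore $\rho\ge|z|$ for every root of $\chi_0$. Discarding countably many null sets proves (ii). ∎

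We now describe the solution when $t<1$. The next lemma agrees with the formal limit $N/p\to\infty$ of the Lasso asymptotics in [1]. Its proof uses a weighted form of the restricted eigenvalue inequality of [15]. For a standard Gaussian $Z$ and $u\ge0$, we use $\mathbb P(|Z|>u)\le e^{-u^2/2}$ and $\mathbb E(|Z|-u)_+^2\le2e^{-u^2/2}$.

**Lemma 2.4.** *Under Assumption 2.1 with $t<1$,*
$$\|\lambda^*-t\xi\|=o(\sqrt p),\qquad\|x^*-x^\natural\|=o(\sqrt p),\qquad\tfrac1p\operatorname{tr}\big(G(G+\sigma I)^{-1}\big)\to1-t .$$

*Proof.* Condition on $\xi$, with $\|\xi\|=(1+o(1))\sqrt p$. Put $e_\xi=\xi/\|\xi\|$, $Z=\sqrt p\,A^\top e_\xi$ and $\tilde A=(I-e_\xi e_\xi^\top)A$. The vector $Z$ is standard Gaussian and independent of $\tilde A$. Let $\vartheta'=\vartheta+1$, so that $N(1+\vartheta')e^{-\vartheta'^2/2}=o(p)$. In particular,
$$\|(|Z|-\vartheta')_+\|=o(\sqrt p). \tag{2.6}$$

For $h\in\mathbb R^N$, write
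$$\mu=e_\xi^\top Ah,\qquad\nu=\|\tilde Ah\|,\qquad n=\frac{\vartheta\|h\|_1}{\sqrt p},\qquad d=\frac1{\sqrt p}\sum_i(\vartheta'-|Z_i|)_+|h_i|\le2n .$$
We claim that w.h.p., uniformly in $h$,
$$\mu\le(1+o(1))n-d+o(1)\|h\|,\qquad\|h\|\le2\nu+8\sqrt{nd}. \tag{2.7}$$

The first inequality follows from (2.6). For the second, set $w_i=\sqrt{(\vartheta'^2-Z_i^2)_+}$. Then $\mathbb Ee^{-w_i^2/2}\le(1+\vartheta')e^{-\vartheta'^2/2}$. Given $Z$, the set $\Omega=\{\|h\|=1,\ \sum_iw_i|h_i|\le\sqrt p/4\}$ has Gaussian width at most
$$\sqrt p/4+\Big(2\sum_ie^{-w_i^2/2}\Big)^{1/2}=\sqrt p/4+o(\sqrt p).$$
By (F2), $\nu\ge1/2$ on $\Omega$ w.h.p. Hence $\|h\|\le2\nu+4\sum_iw_i|h_i|/\sqrt p$ for all $h$. The Cauchy–Schwarz inequality gives $\sum_iw_i|h_i|\le2\sqrt{pnd}$, and (2.7) follows.

The vector $x^*-x^\natural$ minimizes $F(h)=\Phi(x^\natural+h)-\sum_if(x_i^\natural)$. We first bound $\min F$ from above. W.h.p. at least $p$ indices have $|Z_i|\ge\vartheta-1$, since their expected number divided by $p$ tends to infinity. Put $h_i=c\operatorname{sign}(Z_i)$ on $p$ such indices and $h_i=0$ elsewhere, with $c$ chosen so that $\mu=(1-t)\sqrt p$. Then $c\le(1-t)/(\vartheta-1)$, so $n\le(1-t+o(1))\sqrt p$ and $\|h\|=o(\sqrt p)$. By independence, $\nu=o(\sqrt p)$ as well. Therefore
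$$\min F\le(t-t^2/2+o(1))p . \tag{2.8}$$

For every $h$, we have
$$F(h)\ge\tfrac12(\|\xi\|-\mu)^2+\tfrac12\nu^2+t\sqrt p\,n-2\tau\sqrt{s_0}\,\|h\|-\tfrac\sigma2\|x^\natural\|^2,$$
where $\tau\sqrt{s_0}=o(\sqrt p)$. By (2.7) and (2.8), the minimizer has $\nu,n,\|h\|=O(\sqrt p)$. Substituting $n\ge\mu+d-o(\sqrt p)$ gives
$$\min F\ge(t-t^2/2-o(1))p+\tfrac12(\|\xi\|-\mu-t\sqrt p)^2+\tfrac12\nu^2+t\sqrt p\,d .$$
Comparing with (2.8), the quantities $\|\xi\|-\mu-t\sqrt p$, $\nu$ and $d$ are all $o(\sqrt p)$. Since $\lambda^*=(\|\xi\|-\mu)e_\xi-\tilde Ah$, the first assertion follows. The second follows from (2.7).

Finally, fix $A$. The map $\xi\mapsto\lambda^*$ is a shifted proximal map of the dual objective, so it is $1$-Lipschitz. By (2.1), its divergence is $p-\operatorname{tr}(G(G+\sigma I)^{-1})$ almost everywhere. The variance bound in (F3) gives $\mathbb E[\|\lambda^*\|^2\mid A]=O(p)$. The identity in (F3) then shows that the divergence equals $\langle\xi,\lambda^*\rangle+O(\sqrt p)=(t+o(1))p$. ∎

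The next lemma identifies the spike. Let $\mathcal W_m(n,\Sigma)$ denote the law of $B^\top B$, where $B$ has $n$ independent $\mathcal N(0,\Sigma)$ rows. A change of variables through the optimality conditions was used for fixed designs in [21]. We use one to find the conditional law of the design.

**Lemma 2.5.** *Condition on $(x^*,\lambda^*)$, with $m\ge1$, and with $m\le p-4$ if $\sigma=0$. Put $h=x^*-x^\natural$ and*
$$v=\frac{\tau s+\sigma x_T^*}{\|\lambda^*\|},\qquad\Sigma=I-\frac{h_Th_T^\top}{p+\|h\|^2}.$$
*Then $G=vv^\top+W$, where the law of $W$ has a density with respect to $\mathcal W_m(n,\Sigma/p)$ whose second moment is bounded by a constant depending only on $\sigma$. Here $n=p+1$ if $\sigma=0$, and $n=p-1$ if $\sigma>0$.*

*Proof.* Fix $(T,s)$. The optimality equations for $(x_T,\lambda)$ are
$$\Psi:=\big(A_T^\top\lambda-\sigma x_T-\tau s,\ A_Tx_T+\lambda-b\big)=0 .$$
Write $A=e_\lambda\zeta^\top+\tilde A$, where $e_\lambda=\lambda/\|\lambda\|$ and $\tilde A^\top\lambda=0$. We express $\tilde A$ in a piecewise smooth orthonormal frame of $\lambda^\perp$. For fixed $\lambda$, the map $A\mapsto(\zeta,\tilde A)$ is an isometry. The first equation says that $\zeta_T=v$, so $G=vv^\top+W$ with $W=\tilde A_T^\top\tilde A_T$.

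The absolute Jacobian determinant of $\Psi$ is $\det(G+\sigma I)$ with respect to $(x_T,\lambda)$, and $\|\lambda\|^m$ with respect to $(\zeta_T,b)$. Hence, on the manifold $\Psi=0$,
$$dA\,db=\|\lambda\|^{-m}\det(G+\sigma I)\;dx_T\,d\lambda\,d\zeta_{T^c}\,d\tilde A .$$

The remaining optimality conditions are $\operatorname{sign}(x_T)=s$ and $|\zeta_i|<\tau/\|\lambda\|$ off $T$. They do not involve $\tilde A$. Moreover,
$$\|b-Ax^\natural\|^2=\|\tilde Ah\|^2+(\zeta^\top h+\|\lambda\|)^2 .$$
So the conditional density of $\tilde A$ is proportional to
$$\exp\big(-\tfrac p2\|\tilde A\|_F^2-\tfrac12\|\tilde Ah\|^2\big)\det(vv^\top+W+\sigma I).$$
Under the Gaussian factor, the $p-1$ rows are independent with covariance $(pI+hh^\top)^{-1}$. Thus the law of $W$ is $\mathcal W_m(p-1,\Sigma/p)$ reweighted by the determinant.

Suppose that $\sigma>0$. The gradient of $X=\log\det(A_T^\top A_T+\sigma I)$ with respect to $A_T$ has at most $p$ nonzero singular values, each at most $\sigma^{-1/2}$. Since $\Sigma\preceq I$, the function $X$ is $\sigma^{-1/2}$-Lipschitz in the underlying standard Gaussians. By (F3) and Jensen's inequality, $\mathbb Ee^{2X}/(\mathbb Ee^X)^2\le e^{2/\sigma}$.

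Suppose that $\sigma=0$. The determinant is $\det(W)(1+v^\top W^{-1}v)$, and the factor $\det W$ turns $\mathcal W_m(p-1,\Sigma/p)$ into $\mathcal W_m(p+1,\Sigma/p)$. Under the latter law, $v^\top W^{-1}v$ is a constant divided by a chi-squared variable with $j=p+2-m\ge6$ degrees of freedom. The normalized remaining factor therefore has second moment at most $(j-2)/(j-4)\le2$. ∎

**Lemma 2.6.** *Under Assumption 2.1 with $t<1$, we have*
$$m/p\to\alpha:=(1-t)(\sigma+t)/t,\qquad\beta:=\|v\|^2=(2\alpha+o(1))\ell .$$
*Moreover, w.h.p. $\chi$ has a root $z_*=1+o(1)$ with*
$$\log|z_*|=\frac{\pi^2t^2\,Q(\gamma)+o(1)}{2\gamma^3(1-t)^2(\sigma+t^2)\,\ell^2}. \tag{2.9}$$

*Proof.* **Step 1: the size of the support.** If $\sigma=0$, then $m/p\to1-t$ by Lemma 2.4. So Lemma 2.5 applies for every $\sigma\ge0$. By the Cauchy–Schwarz inequality, an event of probability $o(1)$ under the Wishart law has conditional probability $o(1)$.

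We may therefore regard $(x^*,\lambda^*)$ as deterministic and take $W=\Sigma^{1/2}W_0\Sigma^{1/2}$, with $W_0\sim\mathcal W_m(n,I/p)$. Here $W-W_0$ has rank at most two, and $\|\Sigma-I\|=o(1)$ by Lemma 2.4.

Let $\sigma>0$. Since $G-W_0$ has rank at most three, the traces of $G(G+\sigma I)^{-1}$ and $W_0(W_0+\sigma I)^{-1}$ differ by at most three. If $m/p\to\alpha'$, then (F4) shows that the second trace divided by $p$ tends to $1-u$, where $u=1/(1+\alpha'g_1)$. Equivalently, $\alpha'=(1-u)(\sigma+u)/u$. This is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and the trace is nondecreasing in $m$. Lemma 2.4 therefore forces $m/p\to\alpha$.

In both cases, (F4) gives
$$g_1=\frac1{\sigma+t},\qquad\frac{g_2}{g_1}=\frac1{\sigma+t^2},\qquad\alpha g_1=\frac{1-t}t . \tag{2.10}$$

Conjugating by $\operatorname{diag}(s)$ changes neither $\chi$ nor the law of $W_0$, so we may assume $s=\mathbf 1$. By Lemma 2.4, $\|\lambda^*\|=(t+o(1))\sqrt p$ and $\sigma\|x^*\|=o(\sqrt p)$. It follows that
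$$\beta=(2\alpha+o(1))\ell,\qquad\|v/\sqrt\beta-\mathbf 1/\sqrt m\|=o(1),\qquad\max_i|v_i|=o(1).$$

**Step 2: an isolated eigenvalue.** Let $\Delta$ be the diagonal part of $G$. Put $K=U-U^\top$, $\hat G=G+\sigma I$, $c_\gamma=(2-\gamma-\gamma^2)/\gamma^2$, and
$$H=\hat G^{-1/2}\Big(K+c_\gamma G-\Delta-\frac\sigma\gamma I\Big)\hat G^{-1/2}.$$

Lemma 2.2 shows that $\|\operatorname{up}(W_0)\|=O(1)$ and $\Delta=I+o(1)$. The triangular part of a matrix of bounded rank is controlled by its Frobenius norm. Since $\beta\to\infty$, we obtain
$$\|K/\beta-K_0\|=o(1),\qquad(K_0)_{ij}=\operatorname{sign}(j-i)/m .$$

Let $\phi_n=m^{-1/2}(e^{2\pi\mathrm inj/m})_{j=1}^m$ for $-m/2<n\le m/2$. Summing a geometric series shows that, for $n\ne0$,
$$K_0\phi_n-\frac{\mathrm i}m\cot\Big(\frac{\pi n}m\Big)\phi_n\in\operatorname{span}(\phi_0).$$
We have $\|\hat G^{-1}\|=O(1)$ and $\|\hat G^{-1/2}v\|\le1$, so $\|\hat G^{-1/2}\phi_0\|=o(1)$. The part of $H$ that does not involve $K$ is bounded. With $\psi_n=g_1^{-1/2}\hat G^{-1/2}\phi_n$, we conclude that
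$$\frac H{\beta g_1}=\sum_{n\ne0}\frac{\mathrm i}m\cot\Big(\frac{\pi n}m\Big)\psi_n\psi_n^*+o(1). \tag{2.11}$$

For fixed $n\ne0$, (F4) gives $\phi_0^*R_0\phi_n=o(1)$. The Sherman–Morrison formula then gives $\hat G^{-1}\phi_n=R_0\phi_n+o(1)$. So, for fixed nonzero $n$ and $n'$,
$$\psi_n^*\psi_{n'}\to\delta_{nn'},\qquad\|\hat G^{-1/2}\psi_1\|^2\to g_2/g_1 .$$

The terms with $|n|>n_0$ in (2.11) sum to a matrix of norm $O(1/n_0)$. Let $n_0\to\infty$ slowly. Then $H/(\beta g_1)$ is within $o(1)$ of a skew-Hermitian matrix whose nonzero eigenvalues are $\mathrm i/(\pi n)$ for $0<|n|\le n_0$. The eigenvalue $\mathrm i/\pi$ is simple and at distance at least $1/(2\pi)$ from the others.

Consequently $H$ has a simple eigenvalue $\kappa_1$, with a unit eigenvector $\psi=\psi_1+o(1)$, such that
$$\kappa_1=\frac{\mathrm i\beta g_1}\pi(1+o(1))=\frac{2\mathrm i(1-t)\ell}{\pi t}(1+o(1)). \tag{2.12}$$
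Its spectral projection has norm $1+o(1)$, and $\|(\kappa I-H)^{-1}\|=O(1/|\kappa-\kappa_1|)$ for $0<|\kappa-\kappa_1|\le1$.

The real part of $\kappa_1=\psi^*H\psi$ can be found much more accurately, because the skew-symmetric matrix $K$ does not contribute to it. For $u=\hat G^{-1/2}\psi$, we have $u^*Gu=1-\sigma\|u\|^2$ and, by (2.10), $\|u\|^2\to1/(\sigma+t^2)$. Hence
$$\operatorname{Re}\kappa_1=\frac{t^2c_\gamma-1-\sigma/\gamma}{\sigma+t^2}+o(1)=\frac{Q(\gamma)}{\gamma^2(\sigma+t^2)}+o(1). \tag{2.13}$$

**Step 3: a root of $\chi$.** Substitute $z=\exp(2/(\gamma\kappa))$. Expanding at $z=1$ gives
$$\frac{2q_1}{q_2}-1=\kappa-c_\gamma+O(1/|\kappa|),\qquad\frac{2q_3}{q_2}=\sigma\Big(\kappa+\frac1\gamma\Big)+O(1/|\kappa|).$$
Since $2U=G+K-\Delta$, it follows that
$$\frac2{q_2(z)}\hat G^{-1/2}P(z)\hat G^{-1/2}=\kappa I-H+\mathcal E(\kappa),$$
where $\mathcal E$ is analytic for large $|\kappa|$ and $\|\mathcal E(\kappa)\|=O(1/|\kappa|)$.

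On the circle $|\kappa-\kappa_1|=\beta^{-1/2}$, we have $\|(\kappa I-H)^{-1}\mathcal E(\kappa)\|=o(1)$. So $\kappa I-H+\eta\mathcal E(\kappa)$ is invertible on this circle for all $\eta\in[0,1]$. By the argument principle, its determinant at $\eta=1$ has a zero $\kappa_*=\kappa_1+o(1)$. The corresponding root of $\chi$ satisfies $\log|z_*|=2\operatorname{Re}\kappa_*/(\gamma|\kappa_*|^2)$. Now (2.12) and (2.13) give (2.9). ∎

## 3 Convergence and Divergence of the ADMM

We first record that penalties $\gamma\ge1$ are safe. The proof is the familiar descent argument for a smooth last block; see [8, 12].

**Lemma 3.1.** *If $\gamma\ge1$, then for almost every $(A,b)$ the ADMM converges from every starting point.*

*Proof.* For $k\ge1$, the identity $y^k=\lambda^k$ gives
$$L^k:=\mathcal L_\gamma(x^k,y^k;\lambda^k)=\Phi(x^k)+\tfrac{\gamma-1}2\|Ax^k+y^k-b\|^2\ge\Phi(x^k).$$
Strong convexity of the subproblems gives
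$$L^k-L^{k+1}\ge\frac\gamma2\sum_i\|a_i\|^2(x_i^{k+1}-x_i^k)^2+\Big(\frac{1+\gamma}2-\frac1\gamma\Big)\|\lambda^{k+1}-\lambda^k\|^2 .$$
Thus $x^k$ is bounded and $x^{k+1}-x^k\to0$. By (2.3), the same holds for $\lambda^k$. Passing to the limit in (2.2) and (2.3) shows that every cluster point is the unique optimal pair. ∎

### 3.1 Linear convergence under scenario 1

**Theorem 3.2.** *Suppose that Assumption 2.1 holds with $t>1$ and $\|x^\natural\|^2=o(p)$, and start the ADMM at zero. Fix $\rho_0$ with $\max(1,\gamma)/(1+\gamma)<\rho_0<1$. Then w.h.p. the ADMM converges and $\rho\le\rho_0$. If $\gamma\le1$, then in addition*
$$\|x^k-x^*\|+\|\lambda^k-\lambda^*\|\le C\rho_0^k\big(\|x^*\|+\|\lambda^*\|\big)\quad\text{for all }k\ge0, \tag{3.1}$$
*where $C$ depends only on $\gamma$ and $\rho_0$.*

*Proof.* First let $\gamma\le1$. Fix $\varepsilon\in(0,1/8]$ with $1/(1+\gamma)+26\varepsilon^{1/4}\le\rho_0$. Put $M=\lfloor\eta p/\ell\rfloor$, so that $\varepsilon_{3M}^2\to3\eta$. If the constant $\eta>0$ is small enough, then w.h.p. the left side of Lemma 2.2 is at most $\varepsilon$ for all $|J|\le3M$. Constants below depend only on $\gamma$ and $\varepsilon$.

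**Step 1: a contraction estimate.** Let $u,u^-\in\mathbb R^N$, where $u$ has at most $2M$ nonzero entries. Let $d,d^+\in\mathbb R^p$ and $R\ge0$, and suppose that
$$\begin{aligned}\gamma\|Au\|^2&\le(1-\gamma)\langle d,Au\rangle+\|u\|\big(R+\gamma\varepsilon(\|u\|+\|u^-\|)\big),\\(1+\gamma)\|d^+\|&\le\|d-\gamma Au\|+R .\end{aligned} \tag{3.2}$$
Put $X=\gamma\|u\|$, $X^-=\gamma\|u^-\|$, $w=\gamma Au$ and $V=\|d\|+\varepsilon^{1/4}X^-$.

Since $X\le2\|w\|$, the first inequality gives $X\le4\|d\|+8\varepsilon X^-+8R\le8V+8R$. Completing the square in the same inequality gives
$$\big\|w-\tfrac{1-\gamma}2d\big\|^2\le\big(\tfrac{1-\gamma}2\big)^2\|d\|^2+X(R+\varepsilon X+\varepsilon X^-).$$
Hence $\|d-w\|\le\|d\|+2\sqrt\varepsilon(X+X^-)+R/\sqrt\varepsilon$. Combining these bounds, we obtain
$$\|d^+\|+\varepsilon^{1/4}X\le\rho_0V+CR . \tag{3.3}$$

**Step 2: all iterates are sparse.** Put $\tau_0=(1+t)\vartheta/2<\tau$ and $r_i=(|a_i^\top\xi|-\tau_0)_+$. Estimate (2.6) does not depend on $t$, and it gives
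$$R:=\|r\|+2\|Ax^\natural\|=o(\sqrt p).$$
Write $\lambda^k=c_k\xi+d^k$, where $c_k=1-(1+\gamma)^{-k}$. Then (2.3) gives
$$(1+\gamma)d^{k+1}=d^k+\gamma Ax^\natural-\gamma Ax^{k+1}.$$
We also have $(1-\gamma)\lambda^k+\gamma b=c_k'\xi+\delta^k$, with $c_k'\in[0,1]$ and $\delta^k=(1-\gamma)d^k+\gamma Ax^\natural$.

We prove by induction that $x^k$ has fewer than $M$ nonzero entries and that
$$\|d^k\|+\varepsilon^{1/4}\gamma\|x^k\|\le CR/(1-\rho_0), \tag{3.4}$$
with $C$ as in (3.3). Both statements hold for $k=0$.

Suppose that they hold for $k$ and that $x^{k+1}$ has at least $M$ nonzero entries. Let $J$ consist of the first $M$ of their indices. The rows of (2.2) indexed by $J$ involve no other nonzero entry of $x^{k+1}$. They give
$$\tau-\tau_0+\gamma|x_i^{k+1}|\le r_i+|\theta_i|\quad(i\in J),\qquad\text{where }\|\theta\|\le2\|\delta^k\|+\gamma\varepsilon\big(\|x_J^{k+1}\|+\|x^k\|\big).$$
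Taking norms and absorbing the term in $x_J^{k+1}$, we get
$$\tfrac12(\tau-\tau_0)\sqrt M\le\|r\|+2\|\delta^k\|+\|x^k\|\le C'R .$$
The left side has order $\sqrt p$, while $R=o(\sqrt p)$. This is a contradiction on a single event of probability tending to one, which does not depend on $k$.

So $x^{k+1}$ has fewer than $M$ nonzero entries. Take the inner product of (2.2) with $x^{k+1}$, and use
$$c_k'\langle A^\top\xi,x^{k+1}\rangle\le\tau\|x^{k+1}\|_1+\|r\|\,\|x^{k+1}\|.$$
This gives (3.2) for $(u,u^-,d,d^+)=(x^{k+1},x^k,d^k,d^{k+1})$. Then (3.3) gives (3.4) for $k+1$.

**Step 3: convergence.** Step 2 with $\gamma=1$ and Lemma 3.1 show that $m\le\eta p/\ell$ w.h.p., for every sufficiently small fixed $\eta$.

Subtract the optimality condition from (2.2), and use monotonicity of the subdifferential. Together with (2.3), this gives (3.2) with $R=0$ for
$$(u,u^-,d,d^+)=(x^{k+1}-x^*,\ x^k-x^*,\ \lambda^k-\lambda^*,\ \lambda^{k+1}-\lambda^*).$$
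Iterating (3.3) proves (3.1).

Finally let $\gamma>1$. Convergence follows from Lemma 3.1. Since $m=o(p/\ell)$, Lemma 2.2 gives $\|G-I\|+\|U\|=o(1)$. So every root of $\chi$ is within $o(1)$ of a root of $q_1+q_3$. These roots are $0$ and
$$\frac{\gamma^2+\sigma}{(1+\gamma)(\gamma+\sigma)}\le\frac\gamma{1+\gamma}.$$
Lemma 2.3(i) completes the proof. ∎

### 3.2 Failure of convergence under scenario 2

**Theorem 3.3.** *Suppose that Assumption 2.1 holds with $t<1$ and $0<\gamma<\gamma_c$. Then w.h.p. the sequence $x^k$ generated by the ADMM does not converge, and $\limsup_k\Phi(x^k)>\Phi(x^*)$.*

*Proof.* We have $Q(\gamma)>0$. By Lemma 2.6, w.h.p. $m\ge2$ and $\chi$ has a root $z_*$ with $|z_*|>1$. The pair $(A,b)$ has a density, so Lemma 2.3 applies almost surely. If $x^k$ converged, it would give $1>\rho\ge|z_*|>1$, which is impossible.

The function $\Phi$ is continuous and coercive, and it has a unique minimizer. Hence $\Phi(x^k)\to\Phi(x^*)$ would force $x^k\to x^*$. ∎

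### 3.3 A lower bound under scenario 3

**Theorem 3.4.** *Suppose that Assumption 2.1 holds with $t<1$ and $\gamma\ge\gamma_c$. Then w.h.p.*
$$\rho\ge1-\frac{\pi^2t^2\,|Q(\gamma)|+o(1)}{2\gamma^3(1-t)^2(\sigma+t^2)\log^2(N/p)} .$$
*In particular, cyclic coordinate descent for the Lasso ($\gamma=1$, $\sigma=0$) satisfies*
$$\rho\ge1-\frac{\pi^2+o(1)}{2(1-t)^2\log^2(N/p)} .$$

*Proof.* If $x^k$ does not converge, then $\rho\ge1$. Otherwise, the root $z_*=1+o(1)$ of Lemma 2.6 lies outside $\mathcal Z$. Lemma 2.3(ii) gives $\rho\ge|z_*|\ge1+\log|z_*|$, and we apply (2.9). ∎

We add three remarks on these results.

**Remark 3.5.** The instability is caused by the dependence of $T$ on $A$. Let $\sigma=0$, fix $\gamma$, and take $t<1$ close to one. A support of the same size chosen independently of $A$ has $\|G-I\|+\|U\|=O(\sqrt{1-t})$, by Lemma 2.2. All roots of its polynomial $\chi$ then lie inside the unit circle. For the true support, $\gamma_c\to(\sqrt{17}-1)/4\approx0.781$ as $t\uparrow1$. So, as $t$ decreases through one, the guaranteed convergence for each penalty gives way to failure on most of the range not covered by Lemma 3.1.

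**Remark 3.6.** For $\sigma=0$ and $t<1$, Lemma 2.5 and (F1) give $\lambda_{\min}(G)\ge(1-\sqrt{1-t})^2-o(1)$. Randomized coordinate descent on the quadratic model of $\Phi$ on $T$ therefore gains a constant factor in expectation every $m$ updates [10]. By Theorem 3.4, the cyclic method asymptotically needs at least order $\log^2(N/p)$ sweeps for the same gain. This is an average-case counterpart of the worst-case separations in [9, 17].

**Remark 3.7.** We do not determine whether the ADMM converges when $t<1$ and $\gamma_c\le\gamma<1$. Thus the threshold in $t$ is proved sharp, but the threshold in $\gamma$ is not. Theorem 3.3 gives no quantitative lower bound on the size of the persistent error. The limit is governed by $\log(N/p)$, so very wide matrices may be needed before the constants are accurate.

### 3.4 An illustrative example

Take $N=p^2$ and $x^\natural=0$. The usual choice $\tau=\sqrt{2\log N}$ corresponds to $t=\sqrt2$. So w.h.p. the ADMM converges linearly from zero for each fixed $\gamma$. The smaller weight $\tau=\sqrt{(\log N)/4}$ corresponds to $t=1/2$. Then $\gamma_c\approx0.540$ for the Lasso, and $\gamma_c\approx0.306$ for the elastic net with $\sigma=1$.

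In the latter case all blocks are $1$-strongly convex, and the last block is smooth and has the identity as its matrix. The ADMM converges for all sufficiently small $\gamma$, depending on the instance, by [11]. It converges for $\gamma\ge1$ by Lemma 3.1. Yet w.h.p. it does not converge for $\gamma=1/4$. The set of successful penalties is therefore typically not an interval.

## 4 Conclusions

For the Lasso and the elastic net in the wide Gaussian model of Assumption 2.1, the behavior of the standard multi-block ADMM changes abruptly at $\tau=\sqrt{2\log(N/p)}$. Above this level, for signals of energy $o(p)$, each fixed penalty gives dimension-free linear convergence from the origin. Below it, the solution selects columns with a large common component. The ADMM then fails to converge for an explicit interval of penalties, and no fixed penalty gives a dimension-free rate. Randomness of the data alone therefore cannot account for the practical success of the method, and an explanation must also use the structure of the solution.
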